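\documentclass[11pt]{article}

\title{A short proof of a corrected ultrametric criterion\\ for asynchronous iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\fp}{m^{\ast}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\maketitle

\begin{abstract}
Gurney stated that an iteration converges under all admissible asynchronous
schedules exactly when it is a contraction, strict on orbits, for some
ultrametric with finite image. Taken literally, both implications are false.
We correct the statement and give a short proof that uses no outside result.

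For an operator with at most one fixed point, on any finite product of sets,
we show that a set of starting states lies in an invariant box carrying such
an ultrametric, with balls that are boxes, if and only if all iterations from
that set converge within a common number of rounds. When the state space is
finite, the bound on rounds can be omitted. Small examples show why each
correction is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In an asynchronous iteration, several processors each maintain one coordinate
of a state, and update it at their own pace from information that may be out
of date. One would like to tell from the operator alone whether every such
computation finds the fixed point. The main theorem of Gurney's
paper~\cite[Theorem~5]{Gurney17} offers this test:
\begin{quote}
$(\ast)$\quad All asynchronous iterations of $\sigma : M \to M$ reach a unique
fixed point precisely when some ultrametric on $M$ with finite image makes
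$\sigma$ a contraction that is strict on orbits.
\end{quote}
The argument there translates between ultrametrics and chains of nested boxes.
It imports a fixed point theorem for spherically complete spaces, and it leaves
all reasoning about schedules, in both directions, to a theorem of \"Uresin and
Dubois~\cite{UD90}. The closest later treatment is that of Daggitt, Zmigrod and
Griffin~\cite{ZDG18,DZG20}, summarized in~\cite[Section~2.3]{DG20}. Their
sufficient condition drops some of the metric axioms, but assumes in addition
that $\sigma$ moves every other point strictly closer to any fixed point.
Convergence is again obtained from the nested box theorem.

Statement $(\ast)$ cannot be proved as it stands. For sufficiency, the balls
must be boxes, as Gurney evidently intends, and uniqueness of the fixed point
must be assumed. For necessity on an infinite space, convergence must be
uniform. Even on a finite space, convergence from each single starting point
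need not give one ultrametric on the whole space whose balls are boxes.

We prove an equivalence that takes account of these points. It covers infinite
as well as finite state spaces, and it includes the translation between
ultrametrics and boxes. The proof is simpler in that it dispenses with all the
imported theory. One chain of inequalities replaces the fixed point theorem,
and yields the extra assumption of~\cite{DZG20} as a consequence. One induction
then gives convergence. For the converse we use an explicit schedule, in which
the processors work through every combination of the values they have recently
produced.

Several ingredients are borrowed. The induction over rounds is the classical
argument of Bertsekas~\cite{Bertsekas83} and of \"Uresin and
Dubois~\cite{UD90}. The height ultrametric of Lemma~\ref{lem:height} is
Gurney's. Proving necessity by an adversarial schedule goes back to Chazan and
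Miranker~\cite{CM69}, and Tsitsiklis~\cite{Tsitsiklis87} gave general converse
theorems. The necessity of nested boxes for finite data is due to~\cite{UD90}.
We have not been able to compare our schedule with the proof given there, and
claim no priority for it.

\section{Background}
\label{sec:background}

Throughout, $M = M_1 \times \cdots \times M_k$ is a product of finitely many
nonempty sets, and $\sigma : M \to M$ has components $\sigma_i : M \to M_i$.
Time ranges over $\NN = \set{0,1,2,\dots}$.

\subsection{Asynchronous iterations}

\begin{definition}
A \emph{schedule} gives, for each time $t > 0$, a set
$\alpha(t) \subseteq \set{1,\dots,k}$ of active processors, and times
$\beta(t,i,j) < t$ from which processor $i$ reads coordinate $j$. It is
\emph{admissible} if each processor is active infinitely often and, for all
$i$, $j$ and $s$, only finitely many $t$ have $\beta(t,i,j) = s$.
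\end{definition}

(The inequality $\beta(t,i,j) < t$ is reversed by a misprint
in~\cite{Gurney17}.)

\begin{definition}
Let $S \subseteq M$ be nonempty. An \emph{iteration from $S$} begins with any
finite list $x(0), \dots, x(\ell)$ of states in $S$. For $t > \ell$ it follows
an admissible schedule: each $i \in \alpha(t)$ \emph{updates} by
\[
  x_i(t) = \sigma_i\bigl(x_1(\beta(t,i,1)), \dots, x_k(\beta(t,i,k))\bigr),
\]
and every other $i$ keeps $x_i(t) = x_i(t-1)$.
\end{definition}

For $S = \set{m}$ these are exactly the iterations of~\cite{Gurney17}, since
repeating $m$ amounts to leaving all processors idle. As in that paper,
$\sigma$ is an \emph{asynchronously contracting operator} (ACO) if it has a
unique fixed point $\fp$ and every iteration from every single point is
eventually equal to $\fp$. Taking $S = M$ allows arbitrary stale values to be
present at the start.

We measure progress in rounds, which are essentially the pseudocycles
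of~\cite{UD90}.

\begin{definition}
Times $0 = t_0 < t_1 < \cdots$ divide an iteration into \emph{rounds} if, at
each time $t \ge t_{r+1}$, every processor has updated at least once, and its
latest update read only from times $\ge t_r$. The iteration \emph{reaches $\fp$
within $K$ rounds} if, for every such division, $x(t) = \fp$ for all
$t \ge t_K$.
\end{definition}

Every iteration can be divided into rounds. Given $t_r$, wait until the times
before $t_r$ are never read again, and then until each processor has updated
once more.

\begin{definition}
A \emph{box} is a set $N_1 \times \cdots \times N_k$ with $N_i \subseteq M_i$.
A box $N$ is \emph{invariant} if $\sigma(N) \subseteq N$. The \emph{hull} $[X]$
of $X \subseteq M$ is the product of its $k$ projections, which is the smallest
box containing $X$.
\end{definition}

The hull of a finite set is finite, and each point of $[X]$ lies in the hull of
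at most $k$ points of $X$.

\subsection{Ultrametric spaces}

\begin{definition}
An \emph{ultrametric} on $N \subseteq M$ is a symmetric function $d$ from
$N \times N$ to a totally ordered set with least element $0$, which vanishes
exactly on the diagonal and satisfies $d(l,n) \le \max(d(l,m), d(m,n))$. It is
a \emph{box ultrametric} if every ball $\set{n \in N : d(m,n) \le \rho}$ is a
box.
\end{definition}

The main examples are the \emph{product ultrametrics}
$d(m,n) = \max_i d_i(m_i,n_i)$, where each $d_i$ is an ultrametric on $M_i$.
Their balls are products of balls.

\begin{definition}
Suppose $\sigma(N) \subseteq N$. Then $\sigma$ is a \emph{contraction} on $N$
if $d(\sigma(m),\sigma(n)) \le d(m,n)$ for all $m, n \in N$. It is \emph{strict
on orbits} if $d(\sigma(m),\sigma^2(m)) < d(m,\sigma(m))$ for every $m \in N$
that is not fixed.
\end{definition}

The following construction is from~\cite{Gurney17}. We include its proof.

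\begin{lemma} \label{lem:height}
Let $\fp$ be a fixed point, and let
$N = C_0 \supseteq \cdots \supseteq C_K = \set{\fp}$ be sets with
$\sigma(C_r) \subseteq C_{r+1}$ for $r < K$. Then $N$ has an ultrametric with
finite image, whose balls are singletons or sets $C_r$, for which $\sigma$ is a
contraction that is strict on orbits.
\end{lemma}
\begin{proof}
Put $h(m) = K - \max\set{r : m \in C_r}$. Then $h$ vanishes only at $\fp$, and
$h(\sigma(m)) < h(m)$ elsewhere. Let $d(m,m) = 0$, and
$d(m,n) = \max(h(m),h(n))$ for $m \ne n$. This is an ultrametric with values in
$\set{0,\dots,K}$. The ball of radius $\rho$ about $m$ is $\set{m}$ if
$\rho < h(m)$, and $C_{K-\rho}$ otherwise. As $\sigma$ never increases $h$, it
is a contraction. As $d(m,\sigma(m)) = h(m)$ for all $m$, it is strict on
orbits.
\end{proof}

\section{The main result}
\label{sec:main}

\begin{theorem} \label{thm:main}
Let $\sigma : M \to M$ have at most one fixed point, and let $S \subseteq M$ be
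nonempty. The following are equivalent.
\begin{itemize}
\item[\textup{(U)}] Some invariant box $N \supseteq S$ has a box ultrametric
  with finite image, for which $\sigma$ is a contraction that is strict on
  orbits.
\item[\textup{(B)}] There are a fixed point $\fp$ and a number $K$ such that
  every iteration from $S$ reaches $\fp$ within $K$ rounds.
\end{itemize}
They imply the next condition, and are equivalent to it if $M$ is finite.
\begin{itemize}
\item[\textup{(C)}] There is a fixed point $\fp$ such that every iteration from
  $S$ is eventually equal to $\fp$.
\end{itemize}
\end{theorem}

When $S = M$, the ultrametric is defined on all of $M$. Since every iteration
can be divided into rounds, (B) implies (C). The other implications are the two
lemmas below.

\begin{lemma} \label{lem:suff}
Condition \textup{(U)} implies \textup{(B)}.
\end{lemma}
\begin{proof}
Along any orbit in $N$, the lengths of successive steps fall strictly until
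they are zero. As $d$ has finite image, the orbit arrives at a fixed point
$\fp$, which by hypothesis is the same for all orbits. If $m \ne \fp$, every
step from $\sigma(m)$ onward is shorter than $d(m,\sigma(m))$, so the
ultrametric inequality gives
\[
  d(\sigma(m),\fp) \;<\; d(m,\sigma(m))
  \;\le\; \max\bigl(d(m,\fp),\, d(\sigma(m),\fp)\bigr).
\]
Hence $d(\sigma(m),\fp) < d(m,\fp)$. Let $\rho_0 > \cdots > \rho_K = 0$ be the
distances from $\fp$ that occur, and let $C_r$ be the ball of radius $\rho_r$
about $\fp$. These are boxes, with $C_0 = N$, $C_K = \set{\fp}$ and
$\sigma(C_r) \subseteq C_{r+1}$ for $r < K$.

Take an iteration from $S$, divided into rounds. We show by induction on
$r \le K$ that $x(t) \in C_r$ for all $t \ge t_r$. For $r = 0$ this holds
because $N$ is an invariant box containing $S$. If it holds for $r < K$, and
$t \ge t_{r+1}$, then each $x_i(t)$ equals $\sigma_i(y)$ for some $y$ assembled
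from coordinates of states in $C_r$. Since $C_r$ is a box, $y \in C_r$, and so
$x_i(t)$ lies in the $i$th factor of $C_{r+1}$. Thus $x(t) \in C_{r+1}$. The
case $r = K$ is (B).
\end{proof}

For the converse we use two monotone operations on subsets of $M$:
\[
  F(A) = [\sigma(A)], \qquad G(A) = [A \cup \sigma(A)].
\]
A schedule can carry out both of them, one point at a time.

\begin{lemma} \label{lem:nec}
Condition \textup{(B)} implies \textup{(U)}. If $M$ is finite, so does
\textup{(C)}.
\end{lemma}
\begin{proof}
Let $\cA$ be the family of finite boxes $G^n([X])$, for $n \ge 0$ and finite
nonempty $X \subseteq S$, and let $N$ be its union. Any two members lie in a
third, so every finite subset of $N$ lies in a member. Hence $N$ is a box. It
contains $S$, and it is invariant because $\sigma(A) \subseteq G(A)$.

Suppose that some of the states generated so far have hull $A$. Given
$y \in A$, we can make the next state $\sigma(y)$: activate all processors, and
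let them read each coordinate $j$ from one of those states in which it equals
$y_j$. Doing this for each $y \in A$ in turn appends a finite block of states
that lists $\sigma(A)$. Call this \emph{replaying} the chosen states.

Now let $A = G^n([X]) \in \cA$. Begin with a list of $X$, and replay the entire
history $n$ times in succession. The resulting history has hull $A$; call it
block $0$. From then on, obtain block $r+1$ by replaying block $r$ alone. Then
\begin{equation} \label{eq:block}
  \text{block $r$ has hull $F^r(A)$.}
\end{equation}
Throughout block $r+1$ all processors are active and read only from block $r$.
So the schedule is admissible, and the starting times of the blocks divide the
iteration into rounds.

We deduce that $F^K(N) = \set{\fp}$ for some $K$. If $M$ is finite and (C)
holds, then $N \in \cA$, and we apply \eqref{eq:block} with $A = N$. If instead
(B) holds, then \eqref{eq:block} gives $F^K(A) = \set{\fp}$ for every
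$A \in \cA$. Each point of $F(Y)$ lies in $F(Y')$ for some $Y' \subseteq Y$
with at most $k$ elements. So each point of $F^K(N)$ lies in $F^K(E)$ for some
finite $E \subseteq N$, hence in some $F^K(A)$, and must be $\fp$.

Finally, the boxes $C_r = F^r(N)$ decrease, since $F(N) \subseteq N$, and they
satisfy $\sigma(C_r) \subseteq C_{r+1}$. Lemma~\ref{lem:height} supplies the
ultrametric. Its balls are boxes, as singletons are boxes too.
\end{proof}

This proves Theorem~\ref{thm:main}.

\section{Recovery of previous theorems}
\label{sec:previous}

\subsection{Gurney's criterion}

In the language of ACOs we obtain the two halves of $(\ast)$, each with the
hypotheses it needs, and an exact criterion for finite spaces.

\begin{corollary} \label{cor:aco}
\leavevmode
\begin{enumerate}
\item For arbitrary $M$, suppose that $\sigma$ has at most one fixed point, and
  is a contraction, strict on orbits, for a box ultrametric on $M$ with finite
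  image. Then $\sigma$ is an ACO.
\item If $M$ is finite and $\sigma$ is an ACO, then $\sigma$ is a contraction,
  strict on orbits, for some ultrametric on $M$ with finite image.
\item If $M$ is finite, then $\sigma$ is an ACO if and only if it has at most
  one fixed point and \textup{(U)} holds for every singleton $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts 1 and 3 follow from Theorem~\ref{thm:main} applied to singletons. In
part 2, every synchronous orbit reaches $\fp$, so $\sigma^K(M) = \set{\fp}$ for
some $K$. Apply Lemma~\ref{lem:height} to the sets $C_r = \sigma^r(M)$.
\end{proof}

A map that strictly reduces every nonzero distance cannot have two fixed
points. So part 1 suffices for the routing application in~\cite{Gurney17},
which uses such a map on a finite product ultrametric space.

\subsection{Nested boxes}

The translation between boxes and ultrametrics holds for spaces of any size.

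\begin{corollary} \label{cor:boxes}
The following are equivalent.
\begin{enumerate}
\item There are a fixed point $\fp$ and boxes
  $M = C_0 \supseteq \cdots \supseteq C_K = \set{\fp}$ with
  $\sigma(C_r) \subseteq C_{r+1}$ for $r < K$.
\item The map $\sigma$ has at most one fixed point, and \textup{(U)} holds for
  $S = M$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given the boxes, $\sigma^K$ is constant, so the fixed point is unique, and
Lemma~\ref{lem:height} gives (U). Conversely, the proof of Lemma~\ref{lem:suff}
constructs the boxes.
\end{proof}

\section{Why the corrections are needed}
\label{sec:examples}

The first two examples refute the sufficiency half of $(\ast)$, and the third
refutes its necessity half. The last two rule out tempting strengthenings of
our results.

\begin{example}[Uniqueness must be assumed]
Take $k = 1$ and $M = \set{0,1}$, with $d(0,1) = 1$. The identity is a
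contraction and is vacuously strict on orbits, but it has two fixed points.
\end{example}

\begin{example}[The balls must be boxes]
On $\set{0,1}^2$ let $\sigma(a,b) = (a+b,\,a+b)$, modulo $2$. Then $\sigma^2$
is constantly $(0,0)$, so the fixed point is unique, and
Lemma~\ref{lem:height} with $C_r = \sigma^r(M)$ gives an ultrametric as in
$(\ast)$. From $(1,0)$, two synchronous steps produce $(1,1)$ and $(0,0)$. Both
processors can assemble $(1,0)$ from these last two states, and so produce
$(1,1)$ and then $(0,0)$ again. This can be repeated forever with bounded
delays, so $\sigma$ is not an ACO.
\end{example}

\begin{example}[Infinite spaces need a bound]
On $M = \set{0,1} \times \NN$ let
\[
  \sigma(1,n) = (0,\,n+1), \qquad \sigma(0,n) = (0,\,\max(n-1,0)).
\]
In any iteration $x_1(t) = 0$ for $t \ge t_1$. So for $t \ge t_2$ the value
$x_2(t)$ was computed by the second rule. If $L$ bounds $x_2$ before time
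$t_2$, it therefore bounds $x_2$ always, and by induction
$x_2(t) \le \max(L-r,0)$ for $t \ge t_{r+1}$. Thus $\sigma$ is an ACO.

However, the orbit of $(0,n)$ makes $n$ nontrivial steps, and strictness on
orbits would give them $n$ different lengths. So no ultrametric on $M$ with
finite image will do. Passing to a smaller box does not help, because the only
invariant box containing $(1,0)$ is $M$.
\end{example}

\begin{example}[The box must depend on the starting set]
On $M = \set{0,1,2}^2$ let $\sigma(1,1) = (1,2)$ and $\sigma(2,2) = (2,1)$, and
send every other point to $(0,0)$. For $a = 1, 2$, Lemma~\ref{lem:height}
applies to the boxes
\[
  \set{0,a} \times \set{0,1,2} \;\supseteq\;
  \set{0,a} \times \set{0,3-a} \;\supseteq\; \set{(0,0)}.
\]
The two outer boxes cover $M$, so $\sigma$ is an ACO by
Corollary~\ref{cor:aco}. But $[\sigma(M)] = M$, so no proper box contains
$\sigma(M)$. By Corollary~\ref{cor:boxes}, (U) fails for $S = M$.

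This also refutes the nested box theorem in the form quoted
in~\cite[Theorem~1]{Gurney17}, where the outermost box must be $M$. The
formulation in~\cite[Definition~7]{DG20} does not make that demand.
\end{example}

\begin{example}[Product ultrametrics are too few]
On $M = \set{0,1}^3$ let $\sigma(a,b,c) = (0,ac,b)$. Then
$F^3(M) = \set{(0,0,0)}$, so (U) holds for $S = M$ by
Corollary~\ref{cor:boxes}. A product ultrametric is determined by the values
$w_i = d_i(0,1)$. Contraction on the pair $(1,0,0)$, $(1,0,1)$ requires
$w_2 \le w_3$. Strictness on the orbit
$(0,1,0) \mapsto (0,0,1) \mapsto (0,0,0)$ requires $w_3 < \max(w_2,w_3)$. These
cannot both hold.
\end{example}

\section{Conclusion}

For operators with at most one fixed point, contraction that is strict on
orbits, in a box ultrametric with finite image, describes exactly convergence
in a bounded number of rounds. On finite spaces it describes convergence
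itself. In both cases the ultrametric lives on an invariant box containing the
starting states. The proof also gives a direct test for finite spaces: enlarge
$[S]$ by $G$ until it is stable, then shrink it by $F$ until it is stable. All
iterations from $S$ converge to the fixed point precisely when a single point
remains.

\end{document}
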